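# Limits of local pruning for root finding in random nearest neighbor trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandenberger, Marcussen, Mossel and Sudan locate the root of a random nearest neighbor tree on the $d$-dimensional torus by discarding "covered" vertices, which two adjacent edges suffice to rule out, and then searching near long edges. They conjectured that only polylogarithmically many of the $n$ vertices are uncovered. We disprove this in every sufficiently large dimension. More generally, fix $r\ge2$ and discard every vertex that a subtree of graph diameter at most $r$ rules out. For $d$ large in terms of $r$, with positive probability at least $n^{1-\delta}$ vertices remain for all large $n$. Here $\delta=(\sqrt3/2+o(1))^d$, and the base $\sqrt3/2$ is optimal.

In the same dimensions, we show that the best confidence set obtainable from such pruning and a monotone test of proximity to long edges has size $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, where $\varepsilon$ is the error probability. We also disprove, for every $d\ge2$, the version of the conjecture for arbitrary point sets in random order.

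## 1. Introduction

Network archaeology seeks to recover the past of a growing network from a single snapshot. When the network grows in space, the snapshot can prove that certain vertices did not come first. Brandenberger, Marcussen, Mossel and Sudan [BMMS24] built root finding algorithms on this observation and conjectured that it eliminates all but very few vertices. We study how much such local eliminations can achieve.

**Random nearest neighbor model.** Vertices $1,2,\dots$ are placed independently and uniformly on the unit torus $\mathbf T^d$. Each vertex after the first is joined to its nearest predecessor, called its *parent*. The first $n$ vertices form the $d$-NN tree $T_n$, whose root is vertex $1$.

**Root finding and uncovered vertices.** An embedded root finding algorithm sees the positions and edges of $T_n$, but not the labels. It must return a *confidence set* that contains the root with probability at least $1-\varepsilon$. For $d=1$, the optimal size is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ [BMMS24]. For fixed $d\ge2$, that paper proves a lower bound of the same order and an upper bound of $\exp(O(\log(1/\varepsilon)/\log\log(1/\varepsilon)))$. The upper bound uses the following notion.

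**Definition 1.1** ([BMMS24, Definition 5.1]). The *forbidden region* of an edge $(p,w)$ consists of the points at distance less than $|p-w|$ from both $p$ and $w$. If a child of $p$ lies in this region, that child and all its descendants are *covered*. The set of uncovered vertices of $T_n$ is denoted $\mathcal U_n$.

Three questions are posed in [BMMS24, Section 6].

- Question 1 asks for confidence sets of size $\log^d(1/\varepsilon)$.
- Question 2 asks whether, for fixed $d$, $|\mathcal U_n|$ is polylogarithmic in $n$, in expectation and with probability $1-1/n$.
- Question 3 asks whether the bound in expectation holds for every point set inserted in uniformly random order.

The last two are proposed as conjectures that might lead to the first. We answer both in the negative. For Question 2, we show that no rule of bounded range can repair the conjecture.

**Definition 1.2.** A subtree $S$ of $T_n$ *can be grown from* $s\in S$ if $S$ is the nearest neighbor tree of some ordering of its vertices that starts at $s$. A vertex $v$ is *$r$-plausible* if every subtree of graph diameter at most $r$ can be grown from its vertex closest to $v$ in graph distance. We write $\mathcal U_n^{(r)}$ for the set of $r$-plausible vertices.

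The root is always $r$-plausible, as one sees by restricting the true order to $S$. Discarding all implausible vertices uses every contradiction visible within range $r$. Lemma 3.1 shows that $\mathcal U^{(2)}_n=\mathcal U_n$. Throughout, $\lambda=\sqrt3/2$.

**Theorem 1.1.** *There is an absolute constant $C_0$ such that the following holds for all integers $r,d\ge2$ with $d\ge C_0\,r\log d$.*

*(i) With positive probability, $|\mathcal U_n^{(r)}|\ge n^{1-d^{9r}\lambda^d}$ for all sufficiently large $n$.*

*(ii) For all sufficiently large $n$, $\mathbf E|\mathcal U_n^{(r)}|\le\mathbf E|\mathcal U_n|\le n^{1-\lambda^d/d}$.*

Taking $r=2$ refutes both parts of Question 2 in all large dimensions. For each fixed $r$, both exponents equal $1-(\lambda+o(1))^d$ as $d\to\infty$.

We next describe the consequence for confidence sets. Let $L_j(v)$ be the length of the longest edge with an endpoint within graph distance $j$ of $v$.

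**Definition 1.3.** A *long-edge algorithm of range $r$* returns all $v\in\mathcal U_n^{(r)}$ with $(L_0(v),L_1(v),\dots)\in\mathcal A$. Here $\mathcal A$ is any family of sequences that is closed under increasing the entries. It may depend on $\varepsilon,d,r$ and $n$.

The algorithm of [BMMS24] for $d\geq 2$ is the case $r=2$, $\mathcal A=\{L_k>\ell\}$.

**Theorem 1.2.** *Let $r,d$ be as in Theorem 1.1. There are $c,C>0$, depending on $r$ and $d$, such that the following holds for all sufficiently small $\varepsilon$ and all $n\ge1/\varepsilon$. Some long-edge algorithm of range $r$ returns the root with probability at least $1-\varepsilon$ and never returns more than $\exp(C\sqrt{\log(1/\varepsilon)})$ vertices. Every long-edge algorithm of range $r$ with this success probability returns at least $\exp(c\sqrt{\log(1/\varepsilon)})$ vertices with probability at least $c$.*

The upper bound only requires new parameters in the algorithm of [BMMS24], and holds for all $d\ge2$. The lower bound shows that in high dimension this method can go no further. It concerns this class of algorithms and does not settle Question 1.

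Finally, Question 3 fails already in the plane.

**Theorem 1.3.** *There is $\alpha>0$ such that, for every $d\ge2$ and infinitely many $n$, some $n$-point subset of $\mathbf T^d$, inserted in uniformly random order, has $\mathbf E|\mathcal U_n|\ge n^\alpha$.*

### 1.1. Challenges and proof ideas

In high dimension, edges created at comparable times have almost equal lengths. Covering then requires two of them to meet at an angle near $60^\circ$, which has probability about $\lambda^d$. However, $d$ is fixed and a typical vertex has about $\log n$ ancestors, so most vertices are covered. We must show that the probabilities of escaping at successive steps essentially multiply.

The difficulty is that two opposing requirements are involved. There must be few points near the ancestral line, so that none contradicts it. There must also be enough points to keep the nearby Voronoi cells small, since a long edge has a large forbidden region. We first fix the entire line using the Mecke formula. Both requirements then become events in bounded windows of logarithmic time, and the Lovász local lemma gives a product bound.

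To start a line, we need to wait for surrounding points to arrive without letting them attach near its tip. A small configuration, which we call a *cage*, provides this protection at constant cost. Cages also let us restart independently at the ends of different lines, which turns the first moment estimate into a branching process.

### 1.2. Related work

The model goes back to Steele [Ste89]. Its combinatorial properties are studied in [LM24], and Casse [Cas23] compares it with uniform attachment as $d$ grows. The closest work is [BMMS24], which shows that $\mathcal U_n$ is a subtree of bounded degree. We know of no earlier estimate of its growth rate for $d\ge2$.

For uniform attachment, the optimal confidence set has size $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, by the lower bound of Bubeck, Devroye and Lugosi [BDL17] and the upper bound of Addario-Berry et al. [AFKLT24]. Our Section 4.2 borrows from [BDL17] the idea of hiding the root at depth $k$ at a cost of $e^{-O(k^2)}$.

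The backward exploration of an ancestral line in Section 3.2 follows Aldous [Ald18]. Our control of Voronoi cells is a quantitative form of a net argument used by Irlbeck, Kabluchko and Müller [IKM25].

### 1.3. Notation

We write $|x-y|$ for torus distance and $B(x,b)$ for the open ball. A vertex counts as one of its own ancestors. Constants $c,C$ may depend on $d$ and $r$ unless called absolute.

If a child $x$ of $p$ lies in the forbidden region of $(p,w)$, then the angle $xpw$ is acute. Also, $w$ is older than $x$, since otherwise $w$ would have preferred $x$ to $p$. Hence being covered is decided on arrival, and $|\mathcal U_n|$ is nondecreasing.

We use two standard tools.

- **Mecke formula** [LP17, Theorem 4.4]. For a Poisson process $\Pi$ of intensity $\mu$ and $f\ge0$, the expected sum of $f(x_1,\dots,x_k;\Pi\setminus\{x_1,\dots,x_k\})$ over tuples of distinct points of $\Pi$ equals $\int\mathbf Ef(x_1,\dots,x_k;\Pi)\,d\mu^k$.
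- **Local lemma** (a case of [AS16, Lemma 5.1.1]). Suppose each of finitely many events $A_j$ is mutually independent of all but at most $D\geq 1$ of the others, and $\mathbf P(A_j)\le q_j\le1/(4D)$. Then none occurs with probability at least $\prod_j(1-2q_j)$.

### 1.4. Organization

Section 2 gives the planar example. Sections 3 and 4 prove Theorems 1.1 and 1.2, and Section 5 lists open questions.

## 2. Warm-up: A planar point set

We replace the nodes of a binary tree by tiny clusters of rapidly decreasing sizes. A random order then tends to reach a cluster before its descendants.

**The point set.** Fix a large integer $K$. For binary words $w$ of length at most $h$, define unit vectors $u_w$ and points $z_w$ in a coordinate plane. Take $z_\varnothing=0$ and any $u_\varnothing$. Let $u_{w0},u_{w1}$ be the rotations of $u_w$ by $\pm60^\circ$, and put $z_{wa}=z_w+10^{-|w|-1}u_{wa}$.

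Let $S_w$ consist of $K^{h-|w|}$ generic points on a segment through $z_w$ in direction $u_w$. We take these segments short enough to preserve all strict comparisons of distances and angles below. Let $D_w$ be the union of the clusters whose words begin with $w$. Up to the segment lengths, $D_w$ lies within $10^{-|w|}/9$ of $z_w$. The whole set has $n\le2K^h$ points.

*Proof of Theorem 1.3.* Give the points independent $\mathrm{Exp}(1)$ arrival times. A point of $S_w$ is a *record* if it lies ahead, in direction $u_w$, of all earlier points of $S_w$.

Fix a word of length $h$, with prefixes $w_0,\dots,w_h$, and let $w_j'$ be the sibling of $w_j$. Let $x_j$ be the first point of $S_{w_j}$ and $t_j$ its arrival time. Let $t_j'$ be the first arrival time in $D_{w_j'}$. Let $F$ be the event that, for each $j\ge1$,

- $t_{j-1}<\min(t_j,t_j')$, and
- no record of $S_{w_{j-1}}$ arrives in the possibly empty interval $(t_j',t_j)$.

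**On $F$, the vertex $x_h$ is uncovered.** Each $x_j$ is the first point of $D_{w_j}$. The sets $D_{w_i}$ and $D_{w_i'}$ are more than $1.5\cdot10^{-i}$ apart. Their points are at distances between $0.8\cdot10^{-i}$ and $1.2\cdot10^{-i}$ from those of $S_{w_{i-1}}$. Consequently $x_j$ attaches to $S_{w_{j-1}}$, and no point outside $D_{w_{j-1}}$ does so.

Since $\langle u_{w_j},u_{w_{j-1}}\rangle>0$, the parent of $x_j$ is the current record. Each record after the first attaches to the preceding one. Thus the ancestral line of $x_h$ consists of records.

Consider a vertex $y$ of this line with parent $p\in S_{w_{j-1}}$. Its direction from $p$ is $u_{w_{j-1}}$, or approximately $u_{w_j}$ if $y=x_j$. A neighbor of $p$ older than $y$ is of one of two kinds.

- It belongs to the same cluster or is the parent of $x_{j-1}$. Its direction from $p$ is then approximately $-u_{w_{j-1}}$.
- It belongs to $D_{w_j'}$. Its direction is then within $10^\circ$ of $u_{w_j'}$, and the definition of $F$ forces $y=x_j$.

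In both cases the angle at $p$ is obtuse. So $x_h$ is uncovered.

**The probability of $F$.** Condition on all $t_j,t_j'$. The clusters remain independent. Let $N(s)$ count the arrivals in $S_{w_{j-1}}$ by time $s$. For $t_{j-1}<s<t$, the probability of no record in $(s,t)$ is
$$\mathbf E\frac{N(s)}{N(t)}\ge\frac{1-e^{-(s-t_{j-1})}}{1-e^{-(t-t_{j-1})}}\ge\frac{s-t_{j-1}}{t}.$$

The variables $Y_j=K^{h-j}t_j$ and $Y_j'=K^{h-j}t_j'$ are independent exponentials. The former have rate $1$, and the latter have rates in $[1,(1-2/K)^{-1}]$. Put $a=K^{-1/2}$. If $Y_{j-1}\le\sqrt K$, then $K^{h-j}t_{j-1}\le a$. Therefore
$$\mathbf P(F)\ge\mathbf P\{Y_0\le\sqrt K\}\prod_{j=1}^h\mathbf E\Big[\mathbf 1\{a<Y_j\le\sqrt K,\ Y_j'>a\}\min\Big(1,\frac{Y_j'-a}{Y_j}\Big)\Big].$$

As $K\to\infty$, the expectations converge uniformly to $\int_0^1dx/(1+x)=\log2>2/3$. Fix $K$ large and sum over the $2^h$ words. This gives $\mathbf E|\mathcal U_n|\ge\frac12(4/3)^h$, which proves the theorem because $n\le2K^h$. ∎

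## 3. The number of plausible vertices in high dimension

In this section $d\ge C_0r\log d$, with $C_0$ sufficiently large. We normalize volume so that $\operatorname{vol}B(x,b)=b^d$ for $b<1/2$. Vertices arrive as a Poisson process with intensity $\operatorname{vol}\otimes\,dt$, whose first $n$ points form $T_n$. Working *at scale $\beta$* means measuring length in units of $\beta$ and time in units of $\beta^{-d}$. This preserves the intensity.

### 3.1. Structural lemmas

Call a vertex $y$ *clear* if every older vertex $w$ at graph distance between $2$ and $r$ from $y$ satisfies
$$|w-y|>|w-w'|,$$
where $w'$ denotes the neighbor of $w$ on the path to $y$. This property is decided when $y$ arrives.

**Lemma 3.1.** *If all ancestors of $v$ are clear, then $v$ is $r$-plausible. Moreover, $\mathcal U_n^{(2)}=\mathcal U_n$ almost surely.*

*Proof.* Let $v_0,\dots,v_k=v$ be the ancestral line, starting at the root. Let $S$ be a subtree of diameter at most $r$. If $S$ misses the line, its vertex closest to $v$ is its oldest vertex, and the true order grows $S$.

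Otherwise $S$ meets the line in $v_a,\dots,v_b$. List $v_b,\dots,v_a$ first, followed by the rest of $S$ in the true order. Each $v_i$ with $i<b$ attaches to $v_{i+1}$, because $v_{i+2},\dots,v_b$ are clear. Each remaining vertex $w$ is preceded by its true parent. Any other vertex preceding $w$ is either older than $w$ or is a younger, clear $v_j$. In both cases it is farther from $w$ than the parent. So this order grows $S$ from $v_b$.

Now let $r=2$, and let $y$ have parent $p$. If $y$ is not clear, some older neighbor $w$ of $p$ satisfies $|y-p|<|y-w|<|p-w|$, so $y$ is covered. Thus $\mathcal U_n\subseteq\mathcal U_n^{(2)}$. Conversely, if $y$ lies in the forbidden region of $(p,w)$, the subtree $\{y,p,w\}$ cannot be grown from $y$. Then neither $y$ nor any descendant of $y$ is $2$-plausible. ∎

The next lemma bounds the probability of a contradiction, allowing a small margin.

**Lemma 3.2.** *For $1\le Q\le e^{4d}$ there is a number $p(Q)\le\min(2\lambda^dQ^{1/3},e^{-c_0d})$, with $c_0>0$ absolute, that has the following property. Let $y=y_0+b\theta\in\mathbf R^d$, where $\theta$ is a uniform unit vector, and let $|y_0-z|\ge\ell$.*

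*(a) If $\ell/b\ge Q^{-1/d}$, then $\mathbf P\{|y-z|^2\le b^2+\ell^2/d\}\le p(Q)$.*

*(b) If $b/\ell\ge Q^{-1/d}$, then $\mathbf P\{|y-z|^2\le\ell^2+b^2/d\}\le p(Q)$.*

*Proof.* Put $D=|y_0-z|$, $u=(z-y_0)/D$ and $x=(1-1/d)Q^{-1/d}$. Since $|y-z|^2=b^2+D^2-2bD\langle\theta,u\rangle$, either event implies $\langle\theta,u\rangle\ge x/2$. For (b), this uses $D^2-\ell^2+b^2\ge bD\min(1,b/\ell)$, which holds for $D\ge\ell$.

The cone joining the origin to this cap lies in the ball of radius $\sqrt{1-x^2/4}$ around $xu/2$, as in [Bal97, Lemma 2.2]. So the cap has probability at most $p(Q):=(1-x^2/4)^{d/2}$. The AM–GM inequality gives $1-x^2/4\le\frac34x^{-2/3}$, whence $p(Q)\le2\lambda^dQ^{1/3}$. The other bound follows from $x\ge e^{-4}/2$. ∎

We also need the fact that $2d$ points can shield a ball from distant arrivals.

**Lemma 3.3.** *Let $e_1,\dots,e_d$ be orthonormal, and let $q_i^\pm$ lie within $b/(10\sqrt d)$ of $z\pm be_i$. If $|y-z|\ge2\sqrt d\,b$, then some $q_i^\pm$ is strictly closer to $y$ than every point within $b/(2\sqrt d)$ of $z$.*

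*Proof.* Take $z=0$ and a shortest lift of $y$ to $\mathbf R^d$. Some $q=q_i^\pm$ has $\langle y,q\rangle\ge0.9|y|b/\sqrt d$ and $|q|\le1.1b$. Hence
$$|y-q|^2\le|y|^2-1.8|y|b/\sqrt d+1.21b^2<\big(|y|-b/(2\sqrt d)\big)^2.\qquad∎$$

### 3.2. Upper bound on the number of uncovered vertices

*Proof of Theorem 1.1(ii).* We have $\mathcal U_n^{(r)}\subseteq\mathcal U_n^{(2)}=\mathcal U_n$. Insert a point $y_0$ at a large time $s_0=t$. Reveal its successive ancestors $y_1,y_2,\dots$ and their times $s_1>s_2>\cdots$. Put
$$E_j=\bigcup_{i<j}B(y_i,|y_i-y_{i+1}|),\qquad Z_j=s_j\operatorname{vol}E_j.$$
Given the first $j$ steps, the points older than $y_j$ form a Poisson process outside $E_j$. Growing a ball around $y_j$ until it meets one of them gives
$$s_{j+1}=Us_j,\qquad Z_{j+1}=U(Z_j+\xi),$$
with independent $U\sim\mathrm{Unif}(0,1)$ and $\xi\sim\mathrm{Exp}(1)$. The exception is when $\xi>s_j\operatorname{vol}(\mathbf T^d\setminus E_j)$, meaning that $y_j$ is the root. In that case we freeze the exploration, setting $s_i=s_j$ and $Z_i=0$ for $i>j$.

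We have $\mathbf EU^{-\gamma}=1/(1-\gamma)$ and $\mathbf EU^{1-\gamma}=1/(2-\gamma)$. Applying these twice, for $A>0$ and $0<\gamma\le1/20$, gives
$$\mathbf E\big[(s_j/s_{j+2})^\gamma(A+Z_{j+2})\mid\text{first }j\text{ steps}\big]\le(1+3\gamma)A+Z_j/3+1.\tag{1}$$

**The chance of covering.** Suppose the exploration is not frozen, $s_j>\sqrt t$ and $Z_j\le3$. Let $b^d=12/s_j$. Consider pairs $(y',y'')$ whose distances $b',b''$ from $y_j$, and angle $\phi$ at $y_j$, satisfy
$$b\le b'\le(1+1/d)b<b''\le(1+2/d)b,\qquad\tfrac12-\tfrac2d\le\cos\phi<\tfrac12-\tfrac1d.$$
For such pairs, $b''<|y'-y''|\le b''\sqrt{1+4/d}$. In particular, $y_j$ lies in the forbidden region of $(y',y'')$.

The cosine of a uniform angle has density at least $c\sqrt d\,\lambda^d$ on $[0,1/2]$, with $c$ absolute. Each of the two shells has volume at least $b^d$. So the pairs have measure at least $c\lambda^db^{2d}/\sqrt d$. Both marginals are uniform on their shells, and $\operatorname{vol}E_j\le b^d/4$. Hence at least half of this measure has $y',y''\notin E_j$.

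The balls $B(y_j,b')$ and $B(y',|y'-y''|)$ have total volume at most $(e+e^4)b^d$. Apply the Mecke formula, integrating over two ordered times below $s_j$. It shows that $(y_{j+1},y_{j+2})$ is such a pair with probability at least $p:=c'\lambda^d/\sqrt d$, with $c'>0$ absolute. On that event $y_0$ is covered.

**A supermartingale.** Take $A=2/p$ and $\gamma=p/6$. For even $j$, let $W_j=0$ if one of these coverings has been found by step $j$, and let $W_j=s_j^{-\gamma}(A+Z_j)$ otherwise. Stop at the first even $j$ at which $s_j\le\sqrt t$ or the exploration is frozen.

The variable inside (1) is at least $A$. Removing the covering event therefore reduces the bound in (1) to
$$A+Z_j/3+2-2\cdot\mathbf 1\{Z_j\le3\}\le A+Z_j.$$
So the stopped process is a nonnegative supermartingale, and $W_0=At^{-\gamma}$. If $y_0$ is uncovered and the root arrives before $\sqrt t$, its final value is at least $At^{-\gamma/2}$. Thus
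$$\mathbf P\{y_0\text{ is uncovered}\}\le t^{-\gamma/2}+e^{-c\sqrt t}.$$

Integrating, the expected number of uncovered vertices at time $t$ is at most $Ct^{1-\gamma/2}$. Choose $t$ so that $2n$ arrivals are expected. The number of arrivals is independent of the sequence of positions, and is at least $n$ with probability at least $1/2$. By monotonicity, $\mathbf E|\mathcal U_n|\le Cn^{1-\gamma/2}$. Finally, $\gamma/2>\lambda^d/d$ for large $d$. ∎

### 3.3. Lower bound on the number of plausible vertices

Set $\delta=d^{9r}\lambda^d$, which is less than $1/2$. We prove the following statement, which will also be used in Section 4.

**Lemma 3.4.** *There are $\Lambda>1$ and $C,\ell_*>0$ such that, with positive probability, the following holds for every $g\ge1$. By time $C\Lambda^g$, there are at least $\Lambda^{(1-\delta/2)g}$ vertices $v$ such that*

- *all ancestors of $v$ are clear, and $v$ has depth at most $Cg$;*
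- *the edge from $v$ to its parent has length at least $e^{-Cg}$;*
- *the ancestral line of $v$ contains an edge of length at least $\ell_*$.*

Almost surely, the number of arrivals by time $C\Lambda^g$ is $O(\Lambda^g)$. So Lemmas 3.1 and 3.4 imply Theorem 1.1(i).

**Cages and seeds.** Let $\eta=d^{-4}$ and $N=d^2$. Given a vertex $z$ and a unit vector $u$, fix an orthonormal basis with $u=(e_1+e_2)/\sqrt2$. A *cage at $z$ in direction $u$* consists of the following points, arriving after $z$.

- First comes the *stem* $P_1,\dots,P_{2r}$, in order, with $P_m$ within $\eta/10$ of $z+m\eta u$.
- Then come the *arms*: one point within $\eta/10$ of each $z\pm m\eta e_i$, for $i\le d$ and $1\le m\le N$, in order of increasing $m$.

An *exit* is a later continuation $P_{2r+1},\dots,P_{2N}$ of the stem, under the same rule. The vertex $z=P_0$, the cage and the exit make up the *frame*, which has at most $3d^3$ points. As long as no other point lies within $1/d$ of $z$, the following holds.

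**(F)** The frame is a subtree whose edges have length at most $1.2\eta$. The parent of $P_m$ is $P_{m-1}$, and every other older frame point is at least $1.8\eta$ from $P_m$.

At a given time, call $z$ a *seed* if

- $B(z,d^2)$ contains only $z$ and a cage at $z$;
- no cage point has a neighbor outside this ball;
- all ancestors of $P_{2r}$ are clear.

A *seed of scale $\beta$* is defined in the same way at scale $\beta$. We always have $\beta d^2<1/4$, so distances within the ball are Euclidean.

Fix a seed, work at its scale, and reset the clock to $0$. Let $M=e^{hd}$, where $h$ is a large integer. Until $h$ is chosen below, constants do not depend on $h$. We divide the next $2M+1$ units of time into three stages.

1. Stage 1 is the clock interval $(0,1]$.
2. Stage 2 lasts one unit of time, during which we stop the clock.
3. Stage 3 is the clock interval $(1,2M]$.

In clock time, Stages 1 and 3 form a Poisson process on $(0,2M]$ that is independent of Stage 2.

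Let $\mathcal E$ be the event that nothing lands in $B(z,1/d)$ in Stage 1, and that the points landing in $B(z,d^2)$ in Stage 2 are exactly an exit. Its probability is a positive constant. Claims 1–3 below are conditional on $\mathcal E$ and on the positions of the frame.

**Good paths.** Put $v_i=P_{2N+i}$ and $t_i=1$ for $-r\le i\le0$. Consider points $v_1,\dots,v_k$ arriving at times $1<t_1<\dots<t_k\le M$. The other points landing in $B(z,d^2)$ in Stages 1 and 3 are *background points*. Write $v_j-v_{j-1}=\ell_j\theta_j$ with $|\theta_j|=1$, and set
$$\xi_j=t_j\ell_j^d,\qquad\tau_j=t_{j-r},\qquad\rho(s)=(d^3/s)^{1/d},\qquad Q_j=\Big(\frac{\rho(\tau_j)}{\ell_j}\Big)^d=\frac{d^3t_j}{\tau_j\xi_j}.$$

The sequence is a *good path* if the following hold for all $1\le j\le k$.

**(G1)** Each *window* $(e^{md},e^{(m+1)d}]$, $0\le m<h$, contains between $r$ and $4d$ of the times. Also, $e^{-d}\le\xi_j\le d$.

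**(G2)** We have $\langle\theta_1,u\rangle\ge0.9$. If $j\ge2$, all frame points and all $v_i$ with $i\le j-2$ are farther than $\ell_j$ from $v_j$, and
$$|v_j-v_i|^2>\ell_{i+1}^2+\ell_j^2/d\qquad\text{for }\max(0,j-r)\le i\le j-2.$$

**(G3)** No background point lands in $B(v_j,\ell_j)$ before $t_j$.

**(G4)** For each $s\in[\tau_j,t_j]$, every ball of radius $\rho(s)$ centered within $(r+1)\rho(\tau_j)$ of $v_j$ contains a background point with time in $(\tau_j/2,s)$.

**(G5)** Let $w_0\in\{v_{j-r},\dots,v_{j-1}\}$ and $1\le m\le r$. Let $w_1,\dots,w_m$ be any distinct background points with times $s_a\in[\tau_j,t_j]$ and $|w_a-w_{a-1}|\le\rho(s_a)$. Then
$$|w_m-v_j|^2>|w_m-w_{m-1}|^2+\ell_j^2/d.$$

We record three consequences. First, (G1) gives
$$t_j\le e^{2d}\tau_j,\qquad\ell_j\le\rho(t_j)\le2,\qquad1\le Q_j\le e^{4d},\qquad\textstyle\sum_j\ell_j\le13d.$$
So all five conditions concern only points of $B(z,d^2/2)$.

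Second, $\langle\theta_1,u\rangle\ge0.9$ gives $\langle\theta_1,y-v_0\rangle<0$ for every frame point $y\ne v_0$. Hence these points are farther than $\ell_1$ from $v_1$.

Third, (G4) implies the following for $s\in[\tau_j,t_j]$.

**(V)** If $|y-v_j|\le r\rho(\tau_j)$ and $|w-y|\ge\rho(s)$, then some point that arrived before time $s$ is strictly closer to $w$ than $y$ is.

To see this, apply (G4) to the ball whose center lies at distance $\rho(s)$ from $y$ on a shortest segment to $w$.

**Claim 1.** *On a good path, $v_j$ has parent $v_{j-1}$, and all ancestors of $v_k$ are clear. Moreover, for $j\ge1$, every older $w$ at graph distance between $2$ and $r$ from $v_j$ satisfies*
$$|w-v_j|^2>|w-w'|^2+\ell_j^2/d\quad\text{and}\quad|w-w'|\le\rho(\tau_j),\tag{2}$$
*where $w'$ is the neighbor of $w$ toward $v_j$.*

*Proof.* The parents are as stated by (G2) and (G3).

Consider the exit. By Lemma 3.3 with $b=N\eta$, a Stage 1 point can attach to the cage only at an arm point farther than $d^{3/2}\eta/2$ from $z$. By (V) with $j=s=1$, no point landing outside $B(z,d^2)$ in Stage 2 attaches to the frame. So, until the end of Stage 2, only $z$ and those distant arm points can have neighbors outside the frame. All of them are farther than $1.2r\eta$ from every exit point. By (F), all older vertices within graph distance $r$ of an exit point belong to the frame, and the exit points are clear.

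It remains to prove (2). The tree path from $v_j$ to $w$ climbs to some $v_i$ with $j-r\le i<j$. It then descends through $m\ge0$ vertices $w_1,\dots,w_m$ off the line.

If $m=0$ and $i\ge0$, use (G2). If $m=0$ and $i<0$, then $j<r$, so $t_j$ is in the first window and $\ell_j\ge e^{-2}$. In this case (2) follows from $|w-v_j|\ge\ell_j$ and $|w-w'|\le1.2\eta$.

If $m\ge1$, the vertices $w_a$ arrive in Stage 3, at times $s_a\in(t_i,t_j)$. Put $w_0=v_i$. Inductively, $w_{a-1}$ is within $r\rho(\tau_j)$ of $v_j$, so (V) gives $|w_a-w_{a-1}|\le\rho(s_a)$. Thus the $w_a$ are background points, and (G5) applies. ∎

**Claim 2.** *The expected number of good paths is at least $cM^{1-\delta/4}$.*

*Proof.* By the Mecke formula, we may fix the path and treat the background as a Poisson process. Fix times and lengths satisfying (G1), and write $p_j=p(Q_j)$.

**Directions.** Choose $\theta_1,\theta_2,\dots$ uniformly, one at a time. The condition on $\theta_1$ has constant probability. Suppose (G2) holds before step $j\ge2$. Only points within $2\ell_j$ of $v_{j-1}$ can be within $\ell_j$ of $v_j$, so we count these.

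At most $16d$ earlier path vertices have $t_i\ge e^{-3d}t_j$. The others have $\ell_i>4\ell_j$. By (G2) at earlier steps, they are pairwise more than $4\ell_j$ apart, so at most one is relevant. Including the frame, there are at most $4d^3$ points to avoid, each at distance at least $\ell_{j-1}$ from $v_{j-1}$.

Since $\ell_j\le\rho(\tau_{j-1})$, Lemma 3.2(a) bounds each failure probability by $p_{j-1}$. By Lemma 3.2(b), each displayed inequality in (G2) fails with probability at most $p_j$. Hence (G2) has probability at least
$$c\prod_{j\ge2}(1-4d^3p_{j-1}-rp_j)\ge c\exp\Big(-10d^3\sum_jp_j\Big).\tag{3}$$

**Background.** Fix directions satisfying (G2). Condition (G3) has probability at least $\prod_je^{-\xi_j}$. Given $\mathcal E$ and (G3), the background is Poisson outside a deterministic region of space-time. By (G1), the section of this region at time $s>1/2$ has volume at most $10d^2/s$.

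For (G4), consider $s\in[\sigma,2\sigma)$, where $\sigma=2^a\tau_j$ takes at most $3d+1$ values. Choose a $\rho(2\sigma)/d$-net of the possible centers, with at most $d^{3d}$ points. Every ball in (G4) contains a ball of radius $(1-1/d)\rho(2\sigma)$ around a net point. The expected number of background points landing in this smaller ball during $(\sigma/2,\sigma)$ is at least
$$\frac\sigma2\Big(\frac{d^3}{8\sigma}-\frac{20d^2}{\sigma}\Big)\ge\frac{d^3}{20}.$$
So (G4) fails at $j$ with probability at most $(3d+1)d^{3d}e^{-d^3/20}\le e^{-d}$.

For (G5), count violating chains with the Mecke formula. Each step has total intensity at most $\int_{\tau_j}^{t_j}\rho(s)^d\,ds\le2d^4$. By (G2) and (G3), we have $|w_{m-1}-v_j|\ge\ell_j$. Lemma 3.2(a) then restricts the last step to a fraction at most $p_j$ of directions. So (G5) fails at $j$ with probability at most $r^2(2d^4)^rp_j\le d^{6r}p_j$.

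The event that (G4) or (G5) fails at $j$ therefore has probability at most
$$q_j:=e^{-d}+d^{6r}p_j\le1/(112d).$$
The last inequality uses $p_j\le e^{-c_0d}$ and $d\ge C_0r\log d$. This event depends only on arrivals during $(e^{-3d}t_j,t_j]$. It is therefore mutually independent of all but at most $28d$ of the others. By the local lemma, (G4) and (G5) hold with conditional probability at least $\exp(-4\sum_jq_j)$.

Combine this with (3) and $p_j\le2\lambda^dQ_j^{1/3}$. Averaged over directions, (G2)–(G5) have probability at least
$$c\,\exp\Big(-d^{7r}\lambda^d\sum_jQ_j^{1/3}\Big)\prod_je^{-\xi_j}.$$

**Times and lengths.** The intensity of $(v_j,t_j)$ is $d\theta_j\,d\xi_j\,dt_j/t_j$, where $d\theta_j$ is the uniform probability measure. Integrating and summing over $k$, the expected number of good paths is at least
$$cM\,\widehat{\mathbf E}\Big[\mathbf 1_{\mathrm{(G1)}}\exp\Big(-d^{7r}\lambda^d\sum_jQ_j^{1/3}\Big)\Big].\tag{4}$$
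Under $\widehat{\mathbf P}$, the times form a Poisson process of intensity $dt/t$ on $(1,M]$, with independent $\mathrm{Exp}(1)$ marks $\xi_j$. The factor $M=\exp(\int_1^Mdt/t)$ compensates for the Poisson normalization.

The windows are independent, and each contains a $\mathrm{Poisson}(d)$ number of times. Each violates (G1) with probability at most $(rd^r+1+2d)e^{-d}\le\lambda^d$. Thus $\widehat{\mathbf P}(\mathrm{G1})\ge e^{-2h\lambda^d}$.

Given a point at $t_j$, the variable $\log(t_j/\tau_j)$ is dominated by a sum of $r$ independent standard exponentials. So the sum of $Q_j^{1/3}$ over one window has expectation at most $d^2\,\Gamma(2/3)(3/2)^r$. On (G1), this sum depends only on that window and the previous one. Conditioning on (G1) therefore at most doubles the bound, leaving it below $d^{2r}$.

By Jensen's inequality, (4) is at least $cM\exp(-h(2+d^{9r})\lambda^d)$. Since $\log M=hd$, the claim follows. ∎

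**Restarting.** Put $\beta=d^{-3}M^{-1/d}$. Call the endpoint $v=v_k$ of a good path a *successor* of $z$ if the points landing in $B(v,2\rho(t_k))$ during $(t_k,2M]$ are exactly a cage of scale $\beta$ at $v$, in direction $\theta_k$. If $\mathcal E$ fails, there are no successors.

**Claim 3.** *The expected number of successors is at least $cM^{1-\delta/4}$. At the end of Stage 3, every successor $v$ is a seed of scale $\beta$. The balls $B(v,\beta d^2)$ are disjoint and lie in $B(z,d^2)$.*

*Proof.* Goodness is decided by time $t_k\ge e^{-d}M$. The expected number of later arrivals in $B(v,2\rho(t_k))$ is at most $2^{d+1}d^3e^d$. The expected number in the target ball of each cage point is at least $M(\beta\eta/10)^d$. Neither bound depends on $M$. So the cage appears with probability bounded below, and Claim 2 gives the first assertion.

We have $\ell_k\ge M^{-1/d}/e>2\beta d^2$. Thus $B(v,\beta d^2)$ contains only $v$ and its cage. Distinct good paths have distinct endpoints, and the younger of two endpoints is at least its own $\ell_k$ from the older. So the balls are disjoint. They lie in $B(z,d^2)$ since $v\in B(z,d^2/2)$.

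Let $w$ be any point outside the new cage that arrives after $t_k$. By (V) with $j=k$ and $s=t_k$, the parent of $w$ is strictly closer to $w$ than every cage point. Hence $w$ does not attach to the cage, and does not prevent a stem point from being clear.

By Claim 1 and (F), it remains to test a new stem point $y$ against vertices $w$ older than $v$. For $w=v_{k-1}$, we have $|w-y|>\ell_k$ because $\langle y-v,\theta_k\rangle>0$. Every other relevant $w$ satisfies (2) with $j=k$. As $\rho(\tau_k)\le e^4\ell_k$, this gives
$$|w-v|-|w-w'|\ge\frac{\ell_k}{3e^4d}>\beta\ge|y-v|.$$
So $y$ is clear. ∎

*Proof of Lemma 3.4.* Let $\Lambda=\beta^{-d}=d^{3d}M$ and $\mu=\Lambda^{1-\delta/2}$. By Claim 3 and $\mathbf P(\mathcal E)>0$, we can fix $h$ so that every seed has at least $2\mu$ successors in expectation. By packing, it has at most a constant number $K$ of them.

Fix $\beta_0<1/(4d^2)$. With positive probability, the points present at time $1$ are exactly the root and a cage of scale $\beta_0$ around it. The root is then a seed, which forms generation $0$. Let generation $g+1$ consist of the successors of generation $g$, and let $X_g$ be the size of generation $g$.

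All members of generation $g$ are seeds of scale $\beta_0\beta^g$ at a common deterministic time, which is at most $C\Lambda^g$. Given the past, their numbers of successors depend on future arrivals in disjoint balls, and so are independent. Hoeffding's inequality gives
$$\mathbf P\{X_{g+1}<\mu X_g\mid\text{past}\}\le\exp(-2\mu^2X_g/K^2).$$
Since $\prod_{g\ge0}\big(1-\exp(-2\mu^{g+2}/K^2)\big)>0$, with positive probability $X_g\ge\mu^g$ for all $g$.

Each generation adds at most $2N+4dh$ to the depth. The parent edge of a seed in generation $g\ge1$ has length at least $\beta_0\beta^g$. The first edge of a good path in generation $0$ has length at least $\ell_*:=\beta_0e^{-2}$. This gives all the stated properties. ∎

## 4. Tight bounds for long-edge algorithms

We now prove Theorem 1.2. In this section, $C(d)$ is the Lebesgue volume of the unit ball.

### 4.1. Upper bound on the confidence set size

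We use Algorithm 4 of [BMMS24] and its analysis, with different parameters.

**Algorithm.** Let $k=\lceil\sqrt{\log(1/\varepsilon)}\rceil$, and define $\ell$ by $C(d)\ell^d=e^{-k}/k$. Return all $v\in\mathcal U_n^{(r)}$ with $L_k(v)>\ell$.

*Proof of the upper bound in Theorem 1.2.* **Correctness.** The root is returned if one of the first $k$ edges is longer than $\ell$. This fails with probability at most $(kC(d)\ell^d)^k=e^{-k^2}\le\varepsilon$.

**Confidence set size.** The younger endpoints of edges longer than $\ell$ are pairwise more than $\ell$ apart. So there are at most $2^dke^k$ such edges. By [BMMS24, Lemma 5.1], $\mathcal U_n$ is a subtree of maximum degree at most $a^d$, for an absolute constant $a$. At most $e^{Ck}$ of its vertices therefore lie within graph distance $k$ of any given vertex. The output has size $e^{O(k)}$. ∎

### 4.2. Lower bound on the confidence set size

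We first construct configurations in which the root is far from every long edge.

**Lemma 4.1.** *Let $\ell_*$ be as in Lemma 3.4. For all sufficiently large $k$, with probability at least $e^{-Ck^2}$, the following holds for all $n\ge2$: we have $L_k(1)\le e^{-k}$, and no edge of $T_n$ is longer than $\ell_*$.*

*Proof.* Place the root at $0$. For $0\le j\le k+1$, put $R_j=\frac12e^{-k}(4d)^{j-k-1}$ and $b_j=R_j/(2\sqrt d)$. For $j=1,\dots,k+1$ in turn, require the next $2d$ vertices to land within $b_j/(10\sqrt d)$ of the points $\pm b_je_i$, one near each. These are $O(k)$ requirements, each of probability $e^{-O(k)}$.

Any vertex at distance at least $R_j$ from the root arrives after the $j$th group. By Lemma 3.3, its parent is farther than $b_j/(2\sqrt d)=R_{j-1}$ from the root. By induction, every vertex of depth $j\le k+1$ lies within $R_j$ of the root. Hence $L_k(1)\le2R_{k+1}=e^{-k}$ at all times.

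Now fix a finite sequence that starts at $0$, has steps of length at most $\ell_*/2$, and passes within $\ell_*/2$ of every point of the torus. Require the next vertices to follow it with error at most $\ell_*/4$. This costs a constant factor in probability, and ensures that no edge is ever longer than $\ell_*$. ∎

*Proof of the lower bound in Theorem 1.2.* Take $k=\lfloor c_1\sqrt{\log(1/\varepsilon)}\rfloor$, with $c_1$ small enough that the event in Lemma 4.1 has probability greater than $\varepsilon$. The algorithm must return the root on part of this event. Since $\mathcal A$ is closed under increasing the entries, it contains
$$(\underbrace{e^{-k},\dots,e^{-k}}_{k+1},\ \ell_*,\ \ell_*,\dots).\tag{5}$$

Apply Lemma 3.4 with $g=\lfloor k/C\rfloor$, where $C$ is the constant of that lemma. The expected number of arrivals by time $C\Lambda^g$ is $e^{O(k)}=o(1/\varepsilon)$, while $n\ge1/\varepsilon$. So, with probability bounded below, $T_n$ contains at least $\Lambda^{g/2}$ vertices with the properties listed there.

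Each such vertex $v$ is $r$-plausible and has $L_0(v)\ge e^{-k}$ and $L_k(v)\ge\ell_*$. Its sequence $(L_j(v))$ therefore dominates (5), and the algorithm returns it. The output has size at least $\Lambda^{g/2}\ge\exp(c\sqrt{\log(1/\varepsilon)})$. ∎

## 5. Conclusion and open questions

In high dimension, contradictions of bounded range leave $n^{1-\delta}$ candidates for the root with positive probability, where $\delta$ is exponentially small in $d$. Proximity to long edges cannot reduce these to a confidence set of size polylogarithmic in $1/\varepsilon$. A positive answer to Question 1 of [BMMS24] would need further information, such as comparisons between vertices that are close in space but far apart in the tree.

**Small dimensions.** Our proof of Theorem 1.1 needs large $d$, and Theorem 1.3 uses a specially designed set. For uniform points in small dimensions $d\ge2$, Question 2 remains open. Does $\mathbf E|\mathcal U_n|$ grow polynomially already on $\mathbf T^2$?

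**The growth exponent.** Does $\log\mathbf E|\mathcal U_n|/\log n$ converge? Does $|\mathcal U_n|$ grow polynomially almost surely on the event that it is unbounded?

**Longer ranges.** Theorem 1.1 allows $r$ up to order $d/\log d$. For a given large $d$, does any finite range leave only $n^{o(1)}$ plausible vertices?
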